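# The Sample Complexity of $m$-Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) generalizes better when its perturbation is computed separately for small micro-batches of $m$ examples. We determine how much this is worth statistically. Consider ReLU networks of depth $L$ and parameter norm at most $R$, with any width and input dimension. We show that the SAM loss with radius $\rho$ on $N$ examples bounds the test loss of an explicit posterior, up to a fixed small slack and a term $\tilde O\big((R/\rho)^2\sqrt{Lm/N}\big)$. Conversely, already at logarithmic depth, no learner can succeed with fewer than $\tilde\Omega\big(m(R/\rho)^4\big)$ examples. The bounds match in both $m$ and $R/\rho$, so the effective sample size of SAM is the number $N/m$ of micro-batches.

## 1 Introduction

SAM (Foret et al., 2021) is motivated by a PAC-Bayes bound in which one perturbation acts on the whole training set. In experiments, this version helps little, and neither do random perturbations. The gains appear when each micro-batch receives its own worst-case perturbation (Andriushchenko & Flammarion, 2022). The effect is known as $m$-sharpness.

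Bayesian accounts of SAM do not capture it. The bound of Foret et al. grows with the number of parameters, and Andriushchenko & Flammarion point out that it ranks the three kinds of perturbation in the wrong order. Möllenhoff & Khan (2023) identify SAM with a convex relaxation of the Bayes objective. Splitting the batch makes their relaxation looser, yet it improves their results, and they leave this as an open problem.

Here, we ask how many examples are needed before a small SAM loss implies a small test loss. With $\kappa=R^2/\rho^2$, the answer is $m\kappa^2$, up to logarithms and one factor of the depth (Theorems 3 and 4). For full-batch SAM, and for Gaussian perturbations of the same size, no number depending only on $\kappa$ is enough. This is the ranking seen in the experiments. Like the Bayesian-SAM method of Möllenhoff & Khan, our predictor averages over a posterior built from the SAM solution.

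Earlier work studies $m$-sharpness through the training dynamics, using diagonal linear networks (Andriushchenko & Flammarion, 2022), linear stability (Behdin et al., 2023), or gradient noise (Luo et al., 2025). Sun & Lin (2026) obtain dimension-free stability bounds for SAM in wide interpolating networks. Closest to our setting is the all-layer margin of Wei & Ma (2020), which corresponds to $m=1$. Their bound applies to the deterministic network, but for a fixed Frobenius norm it grows with the width. Width-free norm bounds (Golowich et al., 2018) involve a product of layer norms. We know of no earlier result that determines the dependence on $m$ for deep networks.

## 2 $m$-Sharpness as a Width-Free Relaxation of Bayes

Let $\theta=(W_1,\dots,W_L)$ and $\phi(t)=\max(t,0)$. The network is
$$h_0=x,\qquad h_l=\phi(W_lh_{l-1})\in\mathbb R^{d_l}\quad(1\le l<L),\qquad f_\theta(x)=W_Lh_{L-1}\in\mathbb R^{d_L}.$$
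All norms are Euclidean or Frobenius. We fix $R\ge\rho>0$, put $\kappa=R^2/\rho^2$, and assume $d_L\le\kappa$. The other dimensions are arbitrary, and the inputs need not be bounded. The loss $\ell$ is any measurable function with values in $[0,1]$. The letter $C$ denotes universal constants.

Partition the $N$ training examples into micro-batches $\mathcal B$ of size $m$, and define
$$\mathcal E_m(\theta)=\frac mN\sum_{\mathcal B}\ \sup_{\|\Delta\|\le\rho}\ \frac1m\sum_{i\in\mathcal B}\ell\big(f_{\theta+\Delta}(x_i),y_i\big).\tag{1}$$
We follow Foret et al. in letting $m$ be the size of a micro-batch. Möllenhoff & Khan use the same letter for the number of splits.

### 2.1 From max-loss to expected-loss via carrier neurons

On one micro-batch, a weight matrix acts on only $m$ vectors. The adversary in (1) can therefore imitate a large change of the weights by paying only for its restriction to an $m$-dimensional subspace. We use this to build a posterior $q_\theta$ that is far more diffuse than the ball of radius $\rho$.

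Fix $\delta\in(0,\frac12]$ and set
$$\alpha=\delta/20,\qquad k=\lceil m\kappa/\alpha\rceil,\qquad c=\lceil30\log(L/\alpha)\rceil,\qquad\nu^2=m/k.$$
Call a hidden layer *wide* if $d_l>8c\kappa$. A sample $\tilde\theta\sim q_\theta$ is drawn in three steps, using independent randomness.

1. **Free some neurons.** In a wide layer $l$, let $A_l$ be the $c$ neurons with the smallest sum of squared incoming and outgoing weights. We call them *carriers*. Set all their weights to zero, and call the resulting matrices $W_l^\circ$. In every other layer $l\ge1$, let $A_l$ contain all neurons.

2. **Subsample the wide layers.** Let $\pi_j$ be proportional to the squared norm of column $j$ of $W^\circ_{l+1}$. If this matrix vanishes, let $\pi$ be uniform on the non-carriers. The matrix $Q_l\in\mathbb R^{k\times d_l}$ has independent rows, equal to $e_j^\top/\sqrt{k\pi_j}$ with probability $\pi_j$. Put
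$$M_l=Q_l+\nu\,\xi_lu_l^\top,\qquad\xi_l\sim\mathcal N(0,I_k),\qquad u_l=\mathbf 1_{A_l}/\sqrt c.$$
In all other layers, including $l=0$ and $l=L$, put $Q_l=M_l=I$.

3. **Add weight noise.** Let $G_l$ have standard Gaussian entries in the rows $A_l$ and zeros elsewhere. Set
$$\tilde W_l=\big(W_l^\circ Q_{l-1}^\top+\sigma_lG_l\big)M_{l-1},\qquad\sigma_l^2=\frac{\alpha\rho^2}{mL|A_l|}.\tag{2}$$

Step 2 uses Maurey's sampling method, which Barron & Klusowski (2018) applied to deep networks. The carriers measure the norm of the previous layer and inject activation noise of proportional size. This is cheap for the adversary, because one noise vector serves the whole micro-batch.

Write $\bar\ell_\theta(x,y)=\mathbb E_{\tilde\theta\sim q_\theta}\,\ell(f_{\tilde\theta}(x),y)$ for the expected loss.

**Theorem 1.** *For every $\|\theta\|\le R$ and every set $\mathcal B$ of $m$ examples,*
$$\frac1m\sum_{i\in\mathcal B}\big(\bar\ell_\theta(x_i,y_i)-16\alpha\big)_+\ \le\ \sup_{\|\Delta\|\le\rho}\frac1m\sum_{i\in\mathcal B}\ell\big(f_{\theta+\Delta}(x_i),y_i\big).$$

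The proof is in App. A.

### 2.2 From expected-loss to generalization via erasures

The usual next step would be a PAC-Bayes bound with Gaussian weight noise. But the adversary can afford a variance of only about $\rho^2/(mk)$ on $k$ neurons, which gives a KL divergence of order $m^2\kappa^2$. Our activation noise is stronger by a factor $m$. It is added *after* the nonlinearity, however, so it is not equivalent to Gaussian noise on the incoming weights. The next theorem shows that it limits the capacity almost equally well.

A *noisy network* with weights $V=(V_1,\dots,V_L)$ starts from $z_0=x$. Each layer has one of the two forms
$$\text{(i)}\ \ z_l=\phi\big((V_l+\gamma_lG_l)z_{l-1}\big),\qquad\quad\text{(ii)}\ \ z_l=\phi(V_lz_{l-1})+\gamma_l\|z_{l-1}\|\,\xi_l,$$
where $G_l$ and $\xi_l$ are standard Gaussian. The last layer has form (i) without $\phi$. Let $F_V(x,y)=\mathbb E\,\ell(z_L,y)$.

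**Theorem 2.** *Fix the dimensions, the forms of the layers, and noise levels $\gamma_l\ge\gamma>0$. Suppose the layers of form (ii) have at most $K\ge1$ neurons in total. For any $N$ examples and independent uniform signs $r_i$,*
$$\mathbb E\sup_{\|V\|\le B}\frac1N\sum_{i=1}^Nr_iF_V(x_i,y_i)\ \le\ \frac{CB\log^{3/2}(2KN)}{\gamma\sqrt N}+\frac2N.$$

The proof is in App. B. We split each activation into increments at dyadic resolutions, as in the chaining argument of Daniely & Granot (2024). We then compare each noisy increment with an erasure channel, following Polyanskiy & Wu (2017). This gives a single sketch of the weights that is at least as informative as a forward pass on any one input. The passage from information to generalization is in the spirit of Steinke & Zakynthinou (2020) and Harutyunyan et al. (2021).

### 2.3 The number of micro-batches as an effective sample size

Combining the two theorems gives our main result.

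**Theorem 3.** *Let the $N$ examples be drawn independently from any distribution $\mathcal D$. With probability at least $1-\beta$, every $\|\theta\|\le R$ satisfies*
$$\mathbb E_{\mathcal D}\big(\bar\ell_\theta-\delta\big)_+\ \le\ \mathcal E_m(\theta)+C\,\frac{R^2}{\rho^2}\sqrt{\frac{Lm}{\delta^3N}}\,\log^2\frac{NL\kappa}{\delta}+\sqrt{\frac{\log(1/\beta)}{2N}}.\tag{3}$$

The proof is in App. C. In particular, the test loss of the posterior is at most $\delta$ plus the right side of (3).

For binary classification, take $\ell(f,y)=\mathbf 1\{yf\le0\}$ and $\delta=\frac14$. The majority vote under $q_\theta$ can err only where $\bar\ell_\theta\ge\frac12$. Its test error is therefore at most
$$4\,\mathcal E_m(\theta)+\tilde O\big(\kappa\sqrt{Lm/N}\big).\tag{4}$$

## 3 A Matching Lower Bound

We keep the binary loss. Call a distribution *$m$-flat* for an architecture if some $\|\theta\|\le R$ has $\mathbb E\,\mathcal E_m(\theta)\le0.01$. The expectation is over independent examples in a fixed partition, so it does not depend on $N$.

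**Theorem 4.** *For every $m\ge1$ and $\kappa\ge C$, there are an architecture of depth at most $C\log\kappa$ and a set of $M\ge m\kappa^2/\log^C\kappa$ inputs such that, for every labeling of these inputs, the uniform distribution on them is $m$-flat.*

The proof is in App. D. The first layer stores about $m\kappa$ codewords of about $\kappa$ bits each. They can be stored faintly, because the adversary must divide its budget among $m$ of them. The other layers form a fault-tolerant circuit that extracts one requested bit.

Let $N^*$ be the smallest multiple of $m$ with the following property: for every architecture of depth at most $L$, some learner with $N^*$ examples has expected test error at most $0.1$ on all $m$-flat distributions.

**Corollary 5.** *For $m\ge1$, $\kappa\ge C$ and $L\ge C\log\kappa$,*
$$\frac{m\kappa^2}{\log^C\kappa}\ \le\ N^*\ \le\ CL\,m\kappa^2\log^4(Lm\kappa).$$

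*Proof.* For the upper bound, minimize $\mathcal E_m$ over $\|\theta\|\le R$ and use the majority vote. The expected minimum is at most $0.01$, so Theorem 3 with $\delta=\frac14$ and $\beta=0.01$ gives the claim.

For the lower bound, label the inputs of Theorem 4 uniformly at random. With $N\le M/2$ examples, at least half of the inputs are unseen. Every learner then has expected error at least $\frac14$. ∎

Taking $m=N$ in Theorem 4 shows that a small full-batch SAM loss gives no dimension-free guarantee at any sample size.

The same is true for Gaussian perturbations $\mathcal N(0,\rho^2I/P)$ of the $P$ parameters. A linear model with weights $\pm R/\sqrt P$ fits any labeling of $e_1,\dots,e_P$ with perturbed error at most $e^{-\kappa/2}$, however large $P$ is.

## 4 Discussion

Splitting a batch increases the SAM objective, which is why it appears as a looser relaxation of Bayes. Our results show what is gained in return. The larger objective controls a noisier posterior, and the number of examples needed falls in proportion to the size of the micro-batch. Theorem 4 shows that no other analysis or predictor can improve this rate beyond logarithms and the depth factor.

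The results have limits. They concern the exact maximum in (1), whereas practical SAM takes one ascent step. They are worst-case statements, and we do not claim numerically useful constants. The guarantee is for the posterior average, and we leave open whether the point estimate $\theta$ achieves the same rate in $m$. We also do not know whether the factor $L$ is needed.

# Appendix

## A Proof of Theorem 1

Draw $\tilde\theta\sim q_\theta$. Let $\Pi_l$ be the orthogonal projection onto the span of the activations $h_l(x_i)$, $i\in\mathcal B$, of the network $\tilde\theta$. Define
$$\Delta_l=(W_l^\circ-W_l)+(\tilde W_l-W_l^\circ)\Pi_{l-1}.\tag{5}$$
Then $W_l+\Delta_l$ agrees with $\tilde W_l$ on the range of $\Pi_{l-1}$. By induction over the layers, $f_{\theta+\Delta}=f_{\tilde\theta}$ on $\mathcal B$. It remains to bound $\|\Delta\|$.

**The first term.** The carriers are the lightest neurons of their layers, so
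$$\sum_l\|W_l^\circ-W_l\|^2\le\sum_{l\text{ wide}}\frac c{d_l}\big(\|W_l\|^2+\|W_{l+1}\|^2\big)\le\frac{2R^2}{8\kappa}=\frac{\rho^2}4.$$

**The second term.** The projection $\Pi=\Pi_{l-1}$ depends only on $\tilde W_1,\dots,\tilde W_{l-1}$. It is therefore independent of $(Q,\xi,G)=(Q_{l-1},\xi_{l-1},G_l)$, and we condition on it. If layer $l-1$ is wide, then
$$(\tilde W_l-W_l^\circ)\Pi=W_l^\circ(Q^\top Q-I)\Pi+\nu W_l^\circ Q^\top\xi\,u_{l-1}^\top\Pi+\sigma_lGM_{l-1}\Pi.$$
The three summands are uncorrelated.

Let $w_j$ be the columns of $W_l^\circ$. The first summand is a centered average of $k$ independent matrices, so its mean squared norm is at most
$$\frac1k\sum_{j:\pi_j>0}\frac{\|w_j\|^2\,\Pi_{jj}}{\pi_j}\le\frac{\|W_l\|^2\operatorname{tr}\Pi}{k}\le\frac mk\|W_l\|^2.$$
Since $\mathbb E\,Q^\top Q\preceq I$, the second contributes at most $\nu^2\|W_l\|^2=\frac mk\|W_l\|^2$. The third contributes at most
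$$\sigma_l^2|A_l|\,(m+\nu^2k)=2\alpha\rho^2/L.$$
If layer $l-1$ is not wide, only the third summand is present, and the same bound holds for it.

Summing over $l$ and using $mR^2/k\le\alpha\rho^2$ gives
$$\mathbb E\sum_l\|(\tilde W_l-W_l^\circ)\Pi_{l-1}\|^2\le4\alpha\rho^2.$$
By Markov's inequality, this sum exceeds $\rho^2/4$ with probability at most $16\alpha$. Hence the event $\mathcal G=\{\|\Delta\|\le\rho\}$ has probability at least $1-16\alpha$. For each $i\in\mathcal B$,
$$\big(\bar\ell_\theta(x_i,y_i)-16\alpha\big)_+\le\mathbb E\big[\mathbf 1_{\mathcal G}\,\ell(f_{\theta+\Delta}(x_i),y_i)\big].$$
Averaging over $i$ proves the theorem. ∎

## B Proof of Theorem 2

### B.1 Gaussian noise is less informative than erasure

The two lemmas below are versions of known facts on strong data processing (Polyanskiy & Wu, 2017). We include proofs.

**Lemma 6.** *Let $P,Q$ be distributions on $[-a,a]$, and let $P',Q'$ be their convolutions with $\mathcal N(0,1)$. Then $\mathrm{KL}(P'\|Q')\le\min(1,8a^2)\,\mathrm{KL}(P\|Q)$.*

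*Proof.* We may assume $P\ll Q$. Let $f=dP/dQ-1$. Write $n_x$ for the density of $\mathcal N(x,1)$, and $p',q'$ for the densities of $P',Q'$. Then $p'-q'=\int f(x)(n_x-q')\,dQ(x)$. Cauchy–Schwarz and the convexity of $\chi^2$ give
$$\chi^2(P'\|Q')\le\chi^2(P\|Q)\int\chi^2(n_x\|q')\,dQ(x)\le\big(e^{4a^2}-1\big)\,\chi^2(P\|Q).$$
The same factor holds for KL, by the identity
$$\mathrm{KL}(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-t)P+tQ\big)\,\frac{dt}t.$$
The factor $1$ holds by data processing, and $\min(1,e^{4a^2}-1)\le8a^2$. ∎

**Lemma 7.** *Let $(U,S_0,X_1,\dots,X_T)$ have any joint law, with $U$ finite-valued. Let*
$$Y_t=\Psi_t(X_t,S_0,Y_1,\dots,Y_{t-1})+N_t,\qquad|\Psi_t|\le a_t,$$
*where the $N_t$ are fresh standard Gaussians. Using fresh coins, let $X_t'$ equal $X_t$ with probability $p_t=\min(1,8a_t^2)$, and an erasure symbol otherwise. Then*
$$I(U;S_0,Y_1,\dots,Y_T)\le I(U;S_0,X_1',\dots,X_T').$$

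*Proof.* Put $Z=(S_0,Y_{<t},X'_{>t})$. Both $N_t$ and the $t$-th coin are independent of $(U,X_t,Z)$. Applying Lemma 6 conditionally on $Z$, followed by data processing, gives
$$I(U;Y_t\mid Z)\le p_t\,I(U;X_t\mid Z)=I(U;X_t'\mid Z).$$
By the chain rule, $I(U;S_0,Y_{\le t},X'_{>t})\le I(U;S_0,Y_{<t},X'_{\ge t})$. Use this for $t=T,\dots,1$. ∎

### B.2 The sketch

Let $V=V(r)$ be any function of the signs with $\|V\|\le B$. It suffices to bound $\frac1N\sum_i\mathbb E\,r_iF_V(x_i,y_i)$. Set
$$J=\lceil\log_2(2KN)\rceil,\qquad b^2=10\log(2JKN),\qquad s_t=2^{-t}\gamma.$$
For each neuron of form (ii), with weight vector $v$, draw copies $v^t=v+s_tg^t$ for $t=0,\dots,J$. Here the $g^t$ are independent standard Gaussian vectors. Also draw a standard Gaussian scalar $\omega$ for that neuron.

Let $S_0$ consist of all $v^0$, all $\omega$, and the matrices $V_l+\gamma_lG_l$ of the layers of form (i).

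**A surrogate forward pass.** Layers of form (i) use the matrices in $S_0$. A neuron of form (ii) outputs zero on input zero. On input $z\ne0$, it computes $a_t=\phi(\langle v^t,z\rangle/\|z\|)$ and
$$Y_t=\operatorname{clip}_{[-bs_t,\,bs_t]}(a_t-a_{t-1})+\mathcal N(0,\gamma^2/J),\qquad t=1,\dots,J,$$
with fresh noise. It outputs
$$\|z\|\Big(a_0+\sum_{t=1}^JY_t+\sqrt{\gamma_l^2-\gamma^2}\;\omega\Big).$$

Given $V$, the Gaussians of a neuron are independent of its input. The increment $|a_t-a_{t-1}|$ is at most the absolute value of a $\mathcal N(0,5s_t^2)$ variable. Each clipping therefore acts with probability at most $2e^{-b^2/10}=1/(JKN)$.

With the clipping removed, the output is $\|z\|\big(a_J+\mathcal N(0,\gamma_l^2)\big)$. Its law is within total variation $s_J/\gamma\le1/(KN)$ of that of the true neuron. Summing over the neurons, the loss $O_i$ of the surrogate pass on example $i$ satisfies
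$$\big|\mathbb E[O_i\mid r]-F_V(x_i,y_i)\big|\le2/N.\tag{6}$$

**One sketch for all examples.** Let $S$ contain $S_0$. For every neuron of form (ii) and every $t\ge1$, let it also contain the pair $(v^{t-1},v^t)$, independently with probability
$$p_t=\min(1,\,8b^2J4^{-t}).$$
This sketch does not depend on $i$.

Order the variables $Y$ of the pass on $x_i$ by layer. The loss $O_i$ is a function of them and of $S_0$. After dividing each $Y$ by $\gamma/\sqrt J$, Lemma 7 applies and gives $I(r_i;O_i)\le I(r_i;S)$. The signs are independent, so
$$\sum_iI(r_i;O_i)\le\sum_iI(r_i;S)\le I(r;S).\tag{7}$$

**The information in the sketch.** The quantity $I(r;S)$ is at most the expected KL divergence from the law of $S$ given $V$ to its law for $V=0$. A revealed copy $v^t$ contributes $\|v\|^2/(2s_t^2)$. For $t\ge1$, this copy is revealed with probability at most $p_t+p_{t+1}\le10b^2J4^{-t}$. The part $S_0$ contributes at most $B^2/(2\gamma^2)$. Hence
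$$I(r;S)\le\frac{B^2}{2\gamma^2}\big(1+10b^2J^2\big).\tag{8}$$

By Pinsker's inequality, $\mathbb E\,r_iO_i=\mathbb E\,r_i(O_i-\frac12)\le\sqrt{I(r_i;O_i)/2}$. Together with (6), (7) and Cauchy–Schwarz, this gives
$$\frac1N\sum_i\mathbb E\,r_iF_V(x_i,y_i)\le\sqrt{\frac{I(r;S)}{2N}}+\frac2N.$$
Inserting (8) completes the proof. ∎

## C Proof of Theorem 3

We first identify a posterior sample with a noisy network. Let $h_l$ be the activations of $\tilde\theta$ on a fixed input, and put
$$z_l=M_lh_l,\qquad V_l=Q_lW_l^\circ Q_{l-1}^\top.$$
By (2), the pre-activation of layer $l$ is $(W_l^\circ Q_{l-1}^\top+\sigma_lG_l)z_{l-1}$. A layer that is not wide thus has form (i), with $\gamma_l=\sigma_l$.

In a wide layer, each row of $Q_l$ has a single positive entry, located at a non-carrier. Hence $Q_lh_l=\phi(V_lz_{l-1})$. Carrier $j$ has activation $\sigma_l\|z_{l-1}\|\phi(g_j)$. By rotation invariance, the $g_j$ are standard Gaussians, independent of $V$ and of the remaining noise. The layer therefore has form (ii), with the random level
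$$\gamma_l=\frac{\nu\sigma_l}{\sqrt c}\sum_{j\in A_l}\phi(g_j).$$
The law of $\gamma_l$ and the dimensions of $V$ depend on neither $\theta$ nor the input.

The sum over $A_l$ has mean $c/\sqrt{2\pi}$ and is $\sqrt c$-Lipschitz in $g$. By Gaussian concentration, it is below $c/8$ with probability at most $e^{-c/30}\le\alpha/L$. Also, the $Q_l$ are independent with $\mathbb E\,Q_l^\top Q_l\preceq I$, so $\mathbb E\|V\|^2\le R^2$.

Recall that $k\le2m\kappa/\alpha$ and $|A_l|\le8c\kappa$. With probability at least $1-2\alpha$, we therefore have
$$\|V\|^2\le B^2:=\frac{R^2}\alpha,\qquad\quad\gamma_l^2\ge\gamma^2:=\frac{\alpha^2\rho^2}{128\,c\,mL\kappa}\quad\text{for all }l.$$

Modify the network by replacing $V$ with $0$ when $\|V\|>B$, and each $\gamma_l$ with $\max(\gamma_l,\gamma)$. Its expected loss $\hat\ell_\theta$ satisfies $|\hat\ell_\theta-\bar\ell_\theta|\le2\alpha$ everywhere.

Conditionally on the noise levels, $\hat\ell_\theta$ is an average of functions $F_V$ with $\|V\|\le B$. Apply Theorem 2 with $K=Lk$ and $B^2/\gamma^2=128\,c\,mL\kappa^2/\alpha^3$, and then average over the levels. Since $m\le N$, the Rademacher complexity of $\{\hat\ell_\theta:\|\theta\|\le R\}$ is at most
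$$\mathfrak R=C\kappa\sqrt{\frac{Lm}{\delta^3N}}\,\log^2\frac{NL\kappa}\delta.$$

By the contraction inequality, the same bound holds for the $[0,1]$-valued functions $(\hat\ell_\theta-18\alpha)_+$. The standard Rademacher bound (Mohri et al., 2018, Thm. 3.3) now applies. With probability at least $1-\beta$, the mean of each such function exceeds its empirical mean by at most $2\mathfrak R+\sqrt{\log(1/\beta)/(2N)}$. Finally,
$$(\bar\ell_\theta-\delta)_+\le(\hat\ell_\theta-18\alpha)_+\le(\bar\ell_\theta-16\alpha)_+,$$
and by Theorem 1 the empirical mean of the right side is at most $\mathcal E_m(\theta)$. ∎

## D Proof of Theorem 4

Scaling $\theta$ and $\rho$ together preserves all signs, so we take $\rho=1$. Let $\tau$ be a large integer. We write $\operatorname{poly}(\tau)$ for quantities bounded by a universal polynomial in $\tau$.

We construct $m4^\tau$ inputs and, for each labeling, a network of depth $2\tau+2$ with $\|\theta\|^2\le2^\tau\operatorname{poly}(\tau)$. Choosing the largest $\tau$ for which this bound is at most $\kappa$ proves the theorem.

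### D.1 A recursive code

We adapt the expander-based error reduction of Sipser & Spielman (1996) and Spielman (1996). Set
$$D=200,\qquad w=\tau^2,\qquad\mu=2^{-D-3}w^{-2}.$$

**Lemma 8.** *For $n\ge4/\mu$, there are $D$ partitions of $[n]$, each into $\lceil n/w\rceil$ blocks of size at most $w$, with the following property. Mark a total of $f\le\mu n/2$ positions and blocks as bad. Call a position $v$ spoiled if at least $40$ of its $D$ blocks are bad or contain a bad position other than $v$. Then at most $f/9$ positions are spoiled.*

*Proof.* Take independent random partitions. Fix a set $A$ of size $a\le\mu n$, and reveal the blocks of its elements one at a time. Each of the $Da$ steps lands in an already occupied block with conditional probability at most $aw/n$. The probability that some such $A$ has at least $2a$ collisions is at most
$$\sum_{1\le a\le\mu n}\Big(\frac{en}a\Big)^a2^{Da}\Big(\frac{aw}n\Big)^{2a}\le\sum_{a\ge1}(e/8)^a<1.$$
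Fix partitions for which this does not happen. Then every such $A$ has at most $4|A|$ incidences with blocks that contain two or more of its elements.

Suppose that $F'$ is a set of $\lfloor f/9\rfloor+1\le\mu n/2$ spoiled positions. Let $A$ be its union with the bad positions. An incidence that spoils an element of $F'$ either lies in a block with two or more elements of $A$, or is the only incidence of $A$ with a bad block. Therefore $40|F'|\le4|F'|+4f$, which is a contradiction. ∎

Let $n_0=\lceil2/\mu\rceil$, and let $\mathrm{Enc}_0$ repeat a single bit $n_0$ times. The encoding $\mathrm{Enc}_t$ of a table of $2^t$ bits has two parts:

- The *message* is the concatenation of $\mathrm{Enc}_{t-1}$ of the two halves of the table.
- The *checks* are the binary digits of the sum of the message over each block of Lemma 8, with $n=2n_{t-1}$.

For large $\tau$, the lengths satisfy $2n_{t-1}\le n_t\le2(1+1/\tau)n_{t-1}\le3n_{t-1}$. Hence $\sum_{t\le\tau}n_t\le2^\tau\operatorname{poly}(\tau)$.

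### D.2 A fault-tolerant decoder

We describe weights $U_2,\dots,U_{2\tau+2}$ that extract entry $j\in\{0,1\}^\tau$ of a table. They start from the first hidden layer
$$h_1=\big(\mathrm{Enc}_\tau(\text{table}),\ \sqrt{n_\tau}\,(1,j)\big).\tag{9}$$
There are stages $t=\tau,\dots,1$, each consisting of two layers of *level* $t$. The layer $h_1$ has level $\tau$, and the output has level $0$.

**Controls and gates.** Each hidden layer of level $t$ has control neurons with values $\sqrt{n_t}\,(g_0,\dots,g_\tau)$. They are rescaled copies of those in the previous layer, so nominally $g=(1,j)$.

A *gate* with input $y$ is the pair of neurons $\phi(3y-g_0)$ and $\phi(3y-2g_0)$. The next layer reads only their difference, which we call the value of the gate. This value lies in $[0,g_0]$. It equals $0$ for $y\le g_0/3$, and $g_0$ for $y\ge2g_0/3$.

**Stage $t$.** The stage receives $n_t$ *wires*. These are linear forms in the preceding layer that nominally carry an encoding $\mathrm{Enc}_t$.

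- The first layer has a gate for each message position $v$ and each of its $D$ blocks. The input is the block sum, read from the check wires, minus the other message wires in the block. Let $\bar y_v$ be the average value of these $D$ gates.
- The second layer has two gates for each $v\le n_{t-1}$, with inputs $\bar y_v-g_t$ and $\bar y_{n_{t-1}+v}-(g_0-g_t)$. The sum of their values is the new wire $v$.

Nominally, the new wires encode the half of the table selected by $j_t$. After stage $1$, the network outputs $n_0^{-1/2}\sum_v(\text{wire}_v-g_0/2)$. The squared norm of all these weights is at most $2^\tau\operatorname{poly}(\tau)$.

Put $\zeta=1/(30w)$ and $\varepsilon=\zeta\sqrt\mu/(100\tau)$.

**Lemma 9.** *There is $\eta\ge1/\operatorname{poly}(\tau)$ with the following property. Suppose that the pre-activation of (9) has an error of norm at most $\varepsilon\sqrt{n_\tau}$. Suppose also that every later pre-activation has an error of norm at most $\eta$ times the norm of the preceding perturbed layer. Then the output is positive if the requested bit is $1$, and negative otherwise.*

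*Proof.* **Norms.** We show by induction that the error in a layer of level $t$ has norm at most $\varepsilon\sqrt{n_t}$.

While this holds, each $g_i$ moves by at most $\varepsilon$ per layer, and so it stays within $\zeta/10$ of its nominal value. A gate value differs from a number in $[0,g_0]$ by at most the sum of the absolute errors of its two neurons. The vectors of gate values and of wires therefore have norm at most $C\sqrt{n_t}$.

The next pre-activation is a linear function of these vectors with operator norm $\operatorname{poly}(\tau)$, plus control terms of norm $\operatorname{poly}(\tau)\sqrt{n_t}$. Thus every hidden layer of level $t$ has norm at most $H\sqrt{n_t}$, for a single $H=\operatorname{poly}(\tau)$ that does not depend on $\eta$. Since $n_{t+1}\le3n_t$, the choice $\eta=\varepsilon/(2H)$ closes the induction.

**Faults.** Call a wire *bad* if it is more than $\zeta$ from its nominal bit. We show that stage $t$ receives at most $\mu n_t/3$ bad wires. This holds for $t=\tau$, because $\varepsilon^2/\zeta^2\le\mu/3$.

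Call a block bad if one of its check wires is bad. Since $\mu n_t/3\le\mu n_{t-1}$, Lemma 8 shows that at most $\mu n_{t-1}/9$ positions are spoiled.

Call a neuron *hit* if its error exceeds $\zeta/10$ in absolute value. The two layers of the stage contain at most $200\varepsilon^2n_t/\zeta^2\le\mu n_{t-1}/9$ hit neurons. Each gate feeds exactly one new wire.

Consider a new wire whose selected position is not spoiled and whose gates contain no hit neuron.

- The input of a first-layer gate has coefficients of total absolute value at most $3w$. If it uses no bad wire, it is within $0.1$ of the correct bit, and the value of the gate is within $\zeta$ of that bit.
- All first-layer gates feeding this wire have values in $[-\zeta,1+\zeta]$. So the average $\bar y$ at the selected position is within $\frac15+\zeta$ of the correct bit.
- The selected second-layer gate thus has an input within $0.3$ of the correct bit, while the other gate has an input of at most $2\zeta$.

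The new wire therefore equals $g_0$ times the correct bit, up to the errors of four neurons. Its total error is at most $\zeta/2$, so it is not bad. At most $2\mu n_{t-1}/9\le\mu n_{t-1}/3$ new wires are bad, as required.

**Output.** The nominal output is $\pm\sqrt{n_0}/2$. The good wires and $g_0$ change it by at most $2\zeta\sqrt{n_0}$. By Cauchy–Schwarz, the bad wires change it by at most $C\sqrt{\mu n_0}$. The last error adds at most $\varepsilon\sqrt{n_0}$. For large $\tau$, the sign is preserved. ∎

### D.3 Storing the labels

The inputs are
$$x_{ij}=\big(e_i,\ m^{-1/2}(1,j)\big),\qquad i\in[m2^\tau],\quad j\in\{0,1\}^\tau.$$
A labeling consists of one table for each $i$. Put
$$A=\big(15+\sqrt{\tau+1}\big)/\varepsilon,\qquad\lambda=A/\sqrt{mn_\tau}.$$
Let $W_1$ be the block-diagonal matrix with
$$W_1x_{ij}=\lambda\big(\mathrm{Enc}_\tau(\text{table}_i),\ \sqrt{n_\tau}\,(1,j)\big).$$
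Then $\|W_1\|^2\le A^2(2^\tau+\tau+1)$, which does not depend on $m$. For $l\ge2$, let $W_l=U_l/\eta$. Altogether, $\|\theta\|^2\le2^\tau\operatorname{poly}(\tau)$.

Let $\|\Delta\|\le1$. For $l\ge2$,
$$(W_l+\Delta_l)h=\eta^{-1}(U_lh+\eta\Delta_lh),\qquad\|\eta\Delta_lh\|\le\eta\|h\|.$$
If column $i$ of $\Delta_1$ has squared norm at most $200/m$, then also
$$\|\Delta_1x_{ij}\|\le\frac{15+\sqrt{\tau+1}}{\sqrt m}=\lambda\varepsilon\sqrt{n_\tau}.$$
By positive homogeneity and Lemma 9, the network $\theta+\Delta$ then classifies $x_{ij}$ correctly for every $j$.

Fewer than $m/200$ columns of $\Delta_1$ can violate this condition. So, for every $\Delta$, the number of errors in a micro-batch is at most $m/200$ plus the number of examples that share their index $i$ with another example in it. For $m$ independent uniform inputs, the expected fraction of such examples is at most $(m-1)/(m2^\tau)$. Therefore
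$$\mathbb E\,\mathcal E_m(\theta)\le\frac1{200}+2^{-\tau}\le0.01.\qquad∎$$
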